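# Label Complexity of Efficient Semi-Supervised Learning with Multiple Graphs in the Gaussian Field Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-component Gaussian MRF model, the labels of $n$ vertices are one sample from a Gaussian whose precision matrix is an unknown positive combination of $k$ known graph Laplacians. We ask how many noiseless labels an efficient algorithm needs to predict almost as well as an oracle that knows the weights and sees the same labels. Up to factors polynomial in $k$, the inverse accuracy and logarithms of the other parameters, we prove that $\sqrt n$ adaptively chosen labels and nearly linear time suffice on all graphs. The exponent $1/2$ is optimal for polynomial-time algorithms, assuming pseudorandom functions computable by polynomial-size branching programs. With unlimited time, about $k$ labels suffice.

For uniformly random labels we obtain the bounds $\sqrt{\Lambda n}$, where $\Lambda$ bounds degree times effective resistance, and $\kappa^{1/3}n^{2/3}$, where the weights lie in $[1,\kappa]$. Without such a condition, finding good weights efficiently can require a nearly linear number of random labels, unless NP = RP.

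## 1 Introduction

Labels are often expensive, while similarities between examples are cheap. Graph based semi-supervised learning (SSL) records the similarities as edges and propagates a few known labels along them. In the formulation of Zhu, Ghahramani and Lafferty [1], the labels form a Gaussian Markov random field (MRF), and prediction amounts to solving a Laplacian system.

Usually several graphs are available, and their relevance is unknown. Viswanathan, Sachdeva, Ravi and Tomkins [2] take the precision matrix to be $\sum_i\alpha_iL_i$ and fit the weights by gradient ascent on the likelihood of the labeled vertices. Each step takes nearly linear time, and the method works well in their experiments. However, integrating out the unlabeled vertices makes the likelihood non-concave, and the fitted weights come with no guarantee. This leaves the basic question about the model open: when can good weights be found efficiently, and from how many labels?

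### 1.1 Our Contributions

We assume that the model holds exactly, that labels are observed without noise, and that the weights lie in $[1,\kappa]$. A learner starts from an arbitrary seed set, acquires more labels, and outputs weights. Its predictive distributions must be within $\epsilon$ of the true posteriors in expected total variation, averaged over the unlabeled vertices. Below, $\widehat O$ hides factors polynomial in $k$, $1/\epsilon$ and logarithms of the other parameters.

1. **Chosen labels.** On any graphs with $m$ edges in total, $\widehat O(\sqrt n)$ adaptively chosen labels and $\widehat O(m)$ time suffice (Theorem 4.5).
2. **A matching exponent.** Under a standard pseudorandomness assumption, no polynomial-time learner succeeds with $\widehat O(n^{1/2-\eta})$ labels, for any $\eta>0$ (Theorem 5.3). This covers gradient ascent and any other efficient predictor.
3. **Random labels.** In $\widehat O(m)$ time, $\widehat O(\kappa^{1/3}n^{2/3})$ uniformly random labels suffice on all graphs. So do $\widehat O(\sqrt{\Lambda n})$, when degree times effective resistance to a reference vertex is at most $\Lambda$ (Theorem 4.5).
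4. **Limits of random labels.** Under the same assumption, the bound $\sqrt{\Lambda n}$ has the right exponent for $\Lambda\le n^{1/5}$ (Theorem 5.4). Unless NP = RP, efficiently finding good weights on general graphs, with $\kappa$ polynomial in $n$, can require $n/k^3$ random labels (Theorem 5.5).

The algorithm does not optimize the likelihood. We show that whenever candidate weights predict badly, their leave-one-out residuals define a *linear* inequality separating them from the true weights. The coefficients involve unobserved labels. Averaging $b$ residuals shrinks the relevant energy to $O(1/b)$, so about $n/b$ further queries estimate the coefficients. Taking $b=\sqrt n$ balances the two costs.

The polynomial factors are large, and we have not optimized them. The optimal exponent for random labels on general graphs with small $\kappa$ remains open.

### 1.2 Related Works

Earlier methods for multiple graphs combine kernels rather than precision matrices [3], or drop the determinant from the likelihood; see [2] for a review. Balcan and Sharma [4] prove guarantees for learning graph parameters from many problem instances, whereas we have one. Dagan *et al.* [5] efficiently estimate a combination of $k$ known interaction matrices from one Ising sample, but observe every vertex. Work on erased or hidden vertices [6, 7] uses many independent samples. We know of no earlier polynomial-time guarantee of the above kind with sublinearly many labels on arbitrary graphs.

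Several of our ingredients are borrowed. Linear estimating equations from Gaussian integration by parts underlie score matching [8, 9]. The pattern in which a candidate either succeeds or yields a linear constraint, with progress measured by ellipsoid volume, appears in reinforcement learning [10]. Checking a sample by binary search goes back to spot-checkers [11]. Cryptographic gaps between statistical and efficient sample complexity were introduced in [12], and cryptographic hardness for Ising models with hidden vertices appears in [7]. In our lower bounds no vertex is hidden from the learner.

## 2 Semi-Supervised Learning with Multiple Graphs

**Preliminaries: Graphs and Matrices.** Let $|V|=n$ and $k\ge2$. The graphs $G_1,\dots,G_k$ have vertex set $V\cup\{0\}$, edge weights $w_e\in[1,W]$, and a connected union. All vectors vanish at the ground vertex $0$. Thus adding a multiple of the identity to a Laplacian corresponds to adding edges to $0$. We regard edges of different graphs as distinct and write $i(e)$ for the graph containing $e$. For an oriented edge $e=(u,u')$, let $\nabla_ex=x_u-x_{u'}$.

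Let $L_i$ be the Laplacian of $G_i$ with row and column $0$ deleted. Put
$$L_\alpha=\sum_i\alpha_iL_i,\qquad \|x\|_\alpha^2=x^\top L_\alpha x .$$
For $0<\epsilon<1$, let $\Gamma=\ln(nk\kappa W/\epsilon)$. The notation $\widehat O$ hides a fixed polynomial in $k$, $1/\epsilon$ and $\Gamma$. Running times count arithmetic operations. We use Rayleigh monotonicity, Thomson's principle and Foster's theorem as in [13].

**Gaussian Random Field Model.** The labels are $y\sim N(0,L_*^{-1})$, where $L_*=L_{\alpha^*}$ and $\alpha^*\in[1,\kappa]^k$ is unknown. This is the noiseless limit of the model in [2].

Under weights $\alpha$, the law of $y_v$ given $y_S$ is
$$P_\alpha(v\mid S)=N\big(\mu_\alpha(v),\sigma_\alpha^2(v)\big).$$
Here $\mu_\alpha$ is the harmonic extension of $y_S$, which is the output of label propagation. The variance $\sigma^2_\alpha(v)$ is the effective resistance from $v$ to $S\cup\{0\}$.

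**Learners.** A learner receives the graphs, $\kappa$, $\epsilon$, and the labels on a fixed set $S_0$. An *active* learner chooses further vertices to label. A *passive* learner receives them in uniformly random order and decides only when to stop. Label counts exclude $S_0$.

The learner outputs $\widehat\alpha\in(0,2\kappa]^k$. If $S$ is the set of all vertices whose labels it has seen, its *error* is
$$\mathbf E\Big[\frac1{n-|S|}\sum_{v\notin S}d_{TV}\big(P_{\widehat\alpha}(v\mid S),P_{\alpha^*}(v\mid S)\big)\Big],$$
where an empty average is zero. Error $\epsilon$ gives excess risk at most $2\epsilon$ over the Bayes rule with the same labels, for every loss in $[0,1]$.

The standard mixture argument [14] shows that few labels are needed when time is unlimited.

**Proposition 2.1.** *Some passive learner has error at most $\epsilon$ with $O(k\Gamma/\epsilon^2)$ labels.*

*Proof.* Mix uniformly over a geometric grid of ratio $1+1/n$ in $[1,2\kappa]^k$. The grid has $e^{O(k\Gamma)}$ points, and one is within KL divergence $1$ of the truth. Hence the divergence from the truth to the mixture is $O(k\Gamma)$.

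Stop after a uniformly random number of labels in $\{0,\dots,s-1\}$. By the chain rule and Pinsker's inequality, the mixture's predictions have error $O(\sqrt{k\Gamma/s})$. Output the weights in $[1,\kappa]^k$ whose predictions are closest to the mixture's in average total variation. This at most doubles the error. ∎

## 3 A Linear Test for the Weights

Throughout this section, $c$ is a candidate weight vector satisfying
$$\alpha_i^*/(3k)\le c_i\le2\kappa\quad\text{for all }i. \tag{1}$$
The algorithm will maintain this condition. We start from a basic identity.

**Lemma 3.1.** *Let $y\sim N(0,L_\alpha^{-1})$, and let $g$ vanish on $S$. Given $y_S$, the variable $g^\top L_\alpha y$ has mean zero, and its covariance with $h^\top y$ is $g^\top h$.*

*Proof.* Its unconditional covariance with $y$ is $g$. It is therefore independent of $y_S$, and conditioning changes neither quantity. ∎

Fix a labeled set $S'$ and $v\in S'$. Let $p_v$ be the $L_c$-harmonic extension of the indicator of $v$ from $S'$. Let $g_v$ be a positive multiple of $p_v$ with $\|g_v\|_c^2\in[1/2,2]$. Define
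$$r_v=g_v^\top L_cy,\qquad \psi=\tanh,\qquad \ell_v(\alpha)=\psi(r_v)\,g_v^\top L_\alpha y-\psi'(r_v)\,g_v^\top L_\alpha g_v .$$
Since $L_cp_v$ is supported on $S'$, the number $r_v$ is observed. It is a rescaled leave-one-out residual at $v$. The function $\ell_v$ is linear in $\alpha$. The next lemma shows that it detects the prediction error
$$d_v=d_{TV}\big(P_c(v\mid S'\setminus v),\,P_{\alpha^*}(v\mid S'\setminus v)\big).$$

**Lemma 3.2.** *There is an absolute constant $a_0>0$ such that*
$$\ell_v(c)-\ell_v(\alpha^*)\ge a_0d_v^2+Z_v,$$
*where, given $y_{S'\setminus v}$, the variable $Z_v$ has mean zero and second moment $O(k^2)$. Moreover, $Z_v+\psi(r_v)g_v^\top L_*y$ is a function of $y_{S'}$.*

*Proof.* Condition on $y_{S'\setminus v}$ and drop the subscript $v$. Put
$$\gamma=\|g\|_c^2,\qquad q=g^\top L_*g\le6k,\qquad \xi=g^\top L_*y .$$
Let $N(a,s^2)$ be the law of $r$. By Lemma 3.1, $\xi\sim N(0,q)$ and $\operatorname{Cov}(\xi,r)=\gamma$. In particular $q\ge\gamma^2/s^2$.

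Under weights $c$, the law of $r$ would be $N(0,\gamma)$. Also, $r$ is an invertible affine function of $y_v$. Pinsker's inequality and $\ln x\le x-1$ therefore give
$$d^2\le\frac14\Big(\frac{a^2+s^2}{\gamma}-1+\ln\frac{\gamma}{s^2}\Big)\le a^2+(s-\gamma/s)^2. \tag{2}$$

Write
$$X=\ell_v(c)-\ell_v(\alpha^*)=\psi(r)r-\psi(r)\xi-\psi'(r)(\gamma-q).$$
Gaussian integration by parts gives $\mathbf E\psi(r)\xi=\gamma\,\mathbf E\psi'(r)$ and $\mathbf E\psi(r)r=a\,\mathbf E\psi(r)+s^2\,\mathbf E\psi'(r)$. Hence
$$\mathbf EX=a\,\mathbf E\psi(r)+(s^2-2\gamma+q)\,\mathbf E\psi'(r)\ \ge\ a\,\mathbf E\psi(r)+(s-\gamma/s)^2\,\mathbf E\psi'(r). \tag{3}$$
Choose a constant $C_0$ such that $a^2+s^2>C_0$ implies $\Pr(|r|\ge11)\ge1/2$.

Suppose first that $a^2+s^2\le C_0$. For a standard Gaussian $\zeta$, compactness gives $\mathbf E\psi'(x+s\zeta)\ge a_0$ whenever $x^2+s^2\le C_0$, for a constant $a_0\in(0,1]$. Integrating over $x$ from $0$ to $a$ gives $a\,\mathbf E\psi(r)\ge a_0a^2$. By (2) and (3), $\mathbf EX\ge a_0d^2$. Since $\mathbf EX^2=O(k^2)$, we take $Z=X-\mathbf EX$.

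Otherwise, form $X'\le X$ by replacing $\psi(r)r$ with $10\cdot\mathbf 1\{|r|\ge11\}$. Then $\mathbf EX'\ge5-2\gamma\ge1$ and $\mathbf EX'^2=O(k^2)$. We take $Z=X'-\mathbf EX'$. ∎

**Rounds.** In a *round*, we label a set $T$ of $b$ uniformly random unlabeled vertices, and let $S'$ be the resulting labeled set. The scalings of the $g_u$, $u\in T$, are chosen without using $y_T$ or the order of the draws. With $v$ the last vertex drawn, put
$$\phi=\frac1b\sum_{u\in T}\psi(r_u)g_u,\qquad \rho(\alpha)=\phi^\top L_\alpha y,\qquad \ell(\alpha)=\rho(\alpha)-\psi'(r_v)g_v^\top L_\alpha g_v. \tag{4}$$
Let $D=\frac1b\sum_{u\in T}d_u^2$.

**Lemma 3.3.** *In each round, $L_c\phi$ is supported on $S'$ and $\|\phi\|_c^2\le4/b$. Consider $B\le b$ rounds with the same $c$, with arbitrary adaptive queries between them. Writing bars for averages over these rounds,*
$$\bar\ell(c)-\bar\ell(\alpha^*)\ge a_0\bar D+\bar Z,\qquad \mathbf E\bar Z^2=O(k^2/B).$$

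*Proof.* The support claim holds for each $g_u$. The matrix $(p_u^\top L_cp_{u'})_{u,u'\in S'}$ is a Schur complement of $L_c$. It is diagonally dominant, and so is at most twice its diagonal in the PSD order. This gives $\|\phi\|_c^2\le4/b$.

Queries depend only on observed labels and independent randomness. Hence, given the history, $y$ has its usual conditional law given the labeled set. We may thus apply Lemma 3.2 to each $u\in T$ and average. Using only $v$ in the last term of (4) adds a mean-zero error of size $O(k)$, because $v$ is uniform in $T$. So
$$\ell(c)-\ell(\alpha^*)\ge a_0D+Z,$$
where $Z$ has mean zero and second moment $O(k^2)$ given the history before the round.

Let $Z'$ be the conditional expectation of $Z$ once $T$ has been labeled. The variables $Z'$ of successive rounds are martingale differences, so their average has second moment $O(k^2/B)$. The only unobserved part of $Z$ is $-\phi^\top L_*y$. Conditioning a Gaussian does not increase variances, so
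$$\mathbf E(Z-Z')^2\le\mathbf E\,\phi^\top L_*\phi\le12k/b.$$
By convexity, the same bound holds for the average of $Z-Z'$ over the rounds. ∎

## 4 Efficient Estimation of the Weights

Everything in a round except $\rho$ can be computed with the following tools.

**Theorem 4.1 ([15, 16]).** *Let $\ln(1/\delta)=O(\Gamma)$. In time $\widehat O(m)$, and with failure probability $\delta$, one can solve a system in a principal submatrix of $L_c$ to any prescribed accuracy $e^{-O(\Gamma)}$. Within the same bounds one can estimate the effective resistances of all edges of each $G_i$ within a factor $2$.*

The numbers $\|p_v\|_c^2$ are the squared column norms of a matrix whose transpose can be applied with one solve. As in [16], a random projection estimates them all within a factor $2$ using $O(\Gamma)$ solves. This fixes the scalings of the $g_v$. If $\mu_c$ extends $y_{S'}$, then $p_v^\top L_cy=(L_c\mu_c)_v$, so one solve gives all the residuals. Two more give $\phi$ and the vector $g_v$ in (4). We treat solves as exact and return to precision at the end.

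### 4.1 Approximating the Test

We need $\rho$ to be accurate at only two points. Let $\theta$ and $\delta$ be inverse polynomials in $k,1/\epsilon,\Gamma$. An estimator *succeeds* if it does one of the following.

- It returns a linear function $\tilde\rho$ with coefficients of size $e^{O(\Gamma)}$ such that $|\tilde\rho(\alpha)-\rho(\alpha)|\le\theta$ for $\alpha\in\{c,\alpha^*\}$.
- It reports an index $i$ with $\alpha_i^*\le c_i/4$.

The vector $c$ may depend on earlier labels. By *failure probability* we mean the probability that, in a given round, (1) holds and the estimator does not succeed.

With probability $1-\delta$ we have $y^\top L_*y=O(n\Gamma)$. The eigenvalues of $L_c$ and $L_*$ lie between $e^{-O(\Gamma)}$ and $e^{O(\Gamma)}$, so the entries of $y$ and $\phi$ then have size $e^{O(\Gamma)}$. This gives the coefficient bound for both estimators below.

**Approximating with Chosen Labels.** Sampling edges estimates $\rho(\alpha^*)$ well. It can fail at $c$, because a graph that $c$ overweights may have a few edges with enormous label differences. We sample in a way that either finds such an edge or remains accurate.

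**Lemma 4.2.** *There is an active estimator with failure probability $O(\delta)$ that uses $\widehat O(n/b)$ labels and $\widehat O(m)$ time.*

*Proof.* Let $R_e$ be the effective resistance of $e$ in $G_{i(e)}$ alone, and compute $\tilde R_e\in[R_e,2R_e]$. Foster's theorem gives $\sum_ew_e\tilde R_e\le2kn$. Rayleigh monotonicity gives $\operatorname{Var}(\nabla_ey)\le R_e/\alpha^*_{i(e)}$. So for some $\tau=O(\sqrt\Gamma)$, with probability $1-\delta$,
$$|\nabla_ey|\le\tau\sqrt{R_e/\alpha^*_{i(e)}}\quad\text{for all }e. \tag{5}$$
Fix such a $y$ and the history.

*Slopes.* Give $e$ the length $l_e=2\tau\sqrt{\tilde R_e/c_{i(e)}}$. The *slope* of a path $P$ from $u$ to $u'$ is $(y_u-y_{u'})/l(P)$. Call $P$ *steep* if its slope exceeds $1$ in absolute value. The slope of a path is the length-weighted average of the slopes of its two halves. Thus bisecting a steep path finds a steep edge $e$ with $O(\log n)$ queries. By (5), reporting $i(e)$ is then a success.

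*Flows.* Orient the edges so that $f_e=c_{i(e)}w_e\nabla_e\phi\ge0$. This flow is acyclic and is conserved outside $S'\cup\{0\}$. Decompose it into at most $m$ paths $P$, carrying amounts $x_P$, with endpoints in $S'\cup\{0\}$. By Cauchy–Schwarz,
$$A:=\sum_Px_Pl(P)=\sum_ef_el_e\le2\tau\|\phi\|_c\sqrt{2kn}\le\tau\sqrt{32kn/b}.$$
If $A=0$, return zero. The slopes of all the paths $P$ are known. If one is steep, bisect it and report.

*Probes.* Otherwise make $t$ independent probes. A probe chooses $P$ with probability $x_Pl(P)/A$. It repeatedly queries the middle vertex and moves to one half, chosen in proportion to length, until one edge remains. If either half is ever steep, we bisect it and report. If no probe meets a steep half, we return the average over probes of
$$\alpha\mapsto A\,\frac{\alpha_{i(e)}}{c_{i(e)}}\,\frac{\nabla_ey}{l_e}, \tag{6}$$
where $e$ is the probe's final edge.

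*Accuracy at $\alpha^*$.* Imagine completing every probe regardless of steep halves. The final edge is $e$ with probability $f_el_e/A$, so (6) has mean $\rho(\alpha)$. By (1) and (5), its absolute value at $\alpha^*$ is at most $A\sqrt k$.

*Accuracy at $c$.* The successive slopes in a probe form a martingale with mean $\rho(c)/A$. Stop it at the first path that has a steep half or is a single edge. The stopped value has the same mean and lies in $[-1,1]$. If nothing is reported, $\tilde\rho(c)/A$ is exactly the average of the $t$ stopped values.

Chebyshev's inequality gives both accuracy bounds once $t\ge kA^2/(\theta^2\delta)$, so $t=\widehat O(n/b)$ suffices.

Finally, dynamic trees [17] produce the path decomposition in $O(m\log n)$ time. They expose each path in turn, with access to its vertices and subpath lengths in amortized logarithmic time. We run the decomposition twice, first to compute the probabilities and then to make the probes. ∎

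**Approximating with Random Labels.** Say that the instance has *resistance bound* $\Lambda\ge1$ if, for a given reference vertex $o\in S_0\cup\{0\}$,
$$(L_*)_{uu}\operatorname{Var}(y_u-y_o)\le\Lambda\quad\text{for all }u\in V. \tag{7}$$
The left side is weighted degree times effective resistance. For example, it is $O(1)$ when the combined graph is a regular expander.

**Lemma 4.3.** *Suppose all labels outside $S_0$ arrive in uniformly random order. There is an estimator with failure probability $O(\delta)$ and time $\widehat O(m)$ that uses $\widehat O(b+\kappa n^2/b^2)$ labels. Given a resistance bound $\Lambda$, there is one that uses $\widehat O(\Lambda n/b)$ labels.*

*Proof.* We may assume that the label bound is below $n$, since otherwise we can label everything. A passive learner can simulate a uniform draw from $V$, by reusing a labeled vertex with the appropriate probability.

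Let $z$ be a known vector that agrees with $y$ on the labeled vertices. Draw $u_1,\dots,u_t$ independently and uniformly from $V$, and return
$$\tilde\rho(\alpha)=\phi^\top L_\alpha z+\frac nt\sum_{j=1}^t(L_\alpha\phi)_{u_j}(y_{u_j}-z_{u_j}).$$
This is unbiased. It is exact at $c$, because $L_c\phi$ is supported on $S'$. Given $y$ and the history, its variance at $\alpha^*$ is at most $n\Delta/t$, where
$$\Delta=\sum_u(L_*\phi)_u^2(y_u-z_u)^2 .$$
So $t\ge n\Delta/(\theta^2\delta)$ suffices. It remains to choose $z$ and bound $\Delta$.

*With a resistance bound.* Put $z_u=y_o$ at unlabeled vertices. With probability $1-\delta$, we have $(L_*)_{uu}(y_u-y_o)^2=O(\Lambda\Gamma)$ for all $u$. Cauchy–Schwarz over the edges at each vertex gives
$$\sum_u\frac{(L_*\phi)_u^2}{(L_*)_{uu}}\le2\phi^\top L_*\phi\le\frac{24k}b .$$
Hence $\Delta=\widehat O(\Lambda/b)$.

*On general graphs.* First make $b$ more uniform draws, obtaining a labeled set $S''$. From here on, $\mu$ and $\sigma$ refer to $S''$. Take $z=\mu_c$. We claim that with probability $1-O(\delta)$,
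$$(y_u-\mu_c(u))^2=O(k\kappa\Gamma)\,\sigma_c^2(u)\quad\text{for all }u\notin S''. \tag{8}$$

For a fixed labeled set and fixed $c'\le4\kappa\mathbf 1$, the normalized residual $(y_u-\mu_{c'}(u))/\sigma_{c'}(u)$ equals $g^\top L_{c'}y$ for some $g$ with $\|g\|_{c'}=1$. Its variance is at most $4\kappa$, since $L_{c'}\preceq4\kappa L_*$. The random order is independent of $y$. A union bound over its prefixes, over $u$, and over a geometric grid of ratio $1+1/n$ in $[1/(3k),4\kappa]^k$ proves (8) at all grid points.

Now choose a grid point with $c\le c'\le(1+1/n)c$, and let $h=\mu_{c'}-\mu_c$. Since $h$ vanishes on $S''$, harmonicity gives
$$\|h\|_c^2\le h^\top L_{c'}h=-h^\top(L_{c'}-L_c)\mu_c\le\|h\|_c\|\mu_c\|_c/n .$$
Thus $\|h\|_c\le\|y\|_c/n=O(\sqrt{\kappa\Gamma})$. Together with $|h_u|\le\sigma_c(u)\|h\|_c$ and $\sigma_{c'}\le\sigma_c$, this proves (8).

Next take the flow $f$ and its path decomposition from Lemma 4.2. They are determined before the $b$ new draws. So with probability $1-\delta$, no path has $H$ consecutive unlabeled vertices, for some $H=O(n\Gamma/b)$.

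For $u\notin S''$, let $f(u)$ be the amount of flow through $u$. Follow each path through $u$ from $u$ to its next vertex in $S''\cup\{0\}$. This gives a flow $f^u$ of value $f(u)$, with $0\le f^u_e\le f_e$ and $\sum_uf^u_e\le Hf_e$. Thomson's principle yields
$$\sum_{u\notin S''}f(u)^2\sigma_c^2(u)\le\sum_u\sum_e\frac{(f^u_e)^2}{c_{i(e)}w_e}\le H\|\phi\|_c^2\le\frac{4H}b .$$
By (1), $|(L_*\phi)_u|\le6kf(u)$. Combining these bounds with (8) gives $\Delta=\widehat O(\kappa n/b^2)$. ∎

### 4.2 Searching for the Weights

For an ellipsoid $\mathcal E\subset\mathbb R^k$ with center $c$ and a linear function $\ell$, let $\|\ell\|_{\mathcal E}=\max_{\alpha\in\mathcal E}\ell(\alpha-c)$. Call the inequality $\ell(\alpha)\le\beta$ *admissible* if $\ell\ne0$ and
$$\beta\le\ell(c)+\|\ell\|_{\mathcal E}/(2k).$$

**Theorem 4.4 (shallow cuts, [18, §3.3]).** *Given an admissible inequality, one can compute in $O(k^2)$ operations an ellipsoid that contains $\mathcal E\cap\{\ell\le\beta\}$ and has volume at most $e^{-\Omega(1/k)}\operatorname{vol}(\mathcal E)$.*

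We call this operation a *cut*. For a sufficiently large constant $C$, set
$$N=\lceil Ck^2\Gamma\rceil,\quad J=\lceil N/\epsilon^2\rceil,\quad \theta=\epsilon^2/k,\quad B=\lceil Jk^2/(\theta\epsilon)^2\rceil,\quad \delta=\epsilon^2/(JB).$$

**Algorithm 1** Learning the weights, with batch size $b\ge B$

1. Let $\mathcal E$ be the ball of radius $2\kappa\sqrt k$ about the origin. Choose a stopping round uniformly from $\{1,\dots,JB\}$.
2. In each of $J$ epochs:
   - While some inequality $-\alpha_i\le0$ or $\alpha_i\le2\kappa$ is admissible, cut with it. Let $c$ be the resulting center.
   - Run $B$ rounds with weights $c$, calling the estimator after each. In the stopping round, output $c$ just before drawing the last vertex of $T$.
   - If some index $i$ was reported, cut with $\alpha_i\le c_i$.
   - Otherwise, let $\tilde\ell$ be the average of the functions $\ell$ in (4), with $\tilde\rho$ replacing $\rho$. Cut with $\tilde\ell(\alpha)\le\tilde\ell(c)+4\theta$ if this is admissible.
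3. If the number of cuts ever exceeds $N$, stop and output $\mathbf 1$.

The following theorem collects the guarantees.

**Theorem 4.5.** *In the model of Section 2, for all graphs, all $\alpha^*\in[1,\kappa]^k$ and all $S_0$, error at most $\epsilon$ is attained in time $\widehat O(m)$ by*

*(a) an active learner with $\widehat O(\sqrt n)$ labels;*

*(b) a passive learner with $\widehat O(\sqrt{\Lambda n})$ labels, given $\Lambda$ and $o$ satisfying (7);*

*(c) a passive learner with $\widehat O(\kappa^{1/3}n^{2/3})$ labels.*

*Proof.* Take $b$ to be $\sqrt n$, $\sqrt{\Lambda n}$ or $(\kappa n^2)^{1/3}$ respectively, rounded up and increased to $B$ if necessary. There are $JB=\widehat O(1)$ rounds, so Lemmas 4.2 and 4.3 give the label and time bounds. If the label bound reaches $n-|S_0|$, label everything instead.

For the analysis, let all rounds run, and replace any failed estimate of a scaling by its exact value. This changes the run with probability $O(JB\delta)=O(\epsilon^2)$. Call the run *good* if, in every epoch satisfying (1), all estimators succeed and $|\bar Z|\le\theta$. By Lemma 3.3, Chebyshev's inequality and a union bound, the run is good with probability $1-O(\epsilon^2)$.

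We show by induction that in a good run $\mathcal E$ always contains a fixed cube about $\alpha^*$, of radius $e^{-O(\Gamma)}\le1$. The inequalities $0\le\alpha_i\le2\kappa$ preserve the cube. When none of them is admissible, we have $c_i<2\kappa$, and every $\alpha\in\mathcal E$ satisfies $|\alpha_i-c_i|<2kc_i$. Thus (1) holds.

A reported cut preserves the cube, since $c_i\ge4\alpha_i^*\ge\alpha_i^*+3$. In an epoch with no report, Lemma 3.3 gives
$$\tilde\ell(c)-\tilde\ell(\alpha^*)\ge a_0\bar D-3\theta. \tag{9}$$
So $\alpha^*$ satisfies the proposed inequality with slack $\theta$. The coefficients of $\tilde\ell$ have size $e^{O(\Gamma)}$, so the whole cube satisfies it. This completes the induction.

By Theorem 4.4, a good run therefore makes at most $N$ cuts. In an epoch that ends without a cut, $\|\tilde\ell\|_{\mathcal E}<8k\theta$. Since $\alpha^*\in\mathcal E$, inequality (9) then gives $\bar D=O(\epsilon^2)$. The other epochs form a fraction at most $N/J\le\epsilon^2$. Hence $\mathbf ED=O(\epsilon^2)$ in the stopping round, counting $D=1$ after an early stop in step 3.

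The last vertex $v$ of that round is uniform among the vertices that are unlabeled when the learner stops. So the error is at most $\mathbf Ed_v$. The vertices of $T$ are exchangeable, which gives
$$\mathbf Ed_v\le(\mathbf Ed_v^2)^{1/2}=(\mathbf ED)^{1/2}=O(\epsilon).$$
Rescaling $\epsilon$ proves the error bound.

It remains to account for inexact solves. The functions in (4) and in Lemma 4.3 depend on the solves with Lipschitz constant $e^{O(\Gamma)}$. In Lemma 4.2, an approximate $\phi$ still gives an acyclic flow. Its paths with an unlabeled endpoint carry at most $\sum_{u\notin S'}|(L_c\phi)_u|$ in total, and we discard them. Solver accuracy $e^{-C'\Gamma}$, for a large constant $C'$, makes all these errors negligible compared with $\theta$. ∎

## 5 Lower Bounds

Apart from the notation of Section 2 and $\Lambda$, symbols in this section are local to it. Our first two lower bounds use the following assumption.

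**Assumption 5.1.** There is a family of one-bit functions $F_K$, with random $\lambda$-bit keys and superpolynomially many inputs $j=1,2,\dots$, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage. For each $j$, a branching program for $K\mapsto F_K(j)$ with at most $g=\lambda^{O(1)}$ nodes can be built in polynomial time.

Pseudorandom functions in $NC^1$ suffice. They exist under the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers [19]. We pad the programs so that every computation takes exactly $h\le g$ steps.

Our instances have $n=\lambda^{O(1)}$ vertices. The graphs do not depend on $K$, but the weights do. There are $N$ disjoint *output sets* $O_1,\dots,O_N$ of equal size, covering a $1-o(1)$ fraction of $V$.

**Lemma 5.2.** *Suppose Assumption 5.1 holds, and consider a polynomial-time learner that sees $o(N)$ labels. Suppose also that:*

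*(i) for a uniformly random output vertex $v\in O_j$, an efficient rule recovers $F_K(j)$ from $y_v$ and $y_{S_0}$ with probability $1-o(1)$;*

*(ii) for each key, the learner's view can be simulated efficiently to total variation $o(1)$, using at most one call to $F_K$ per label.*

*Then the learner has error at least $1/2-o(1)$ for some key.*

*Proof.* Suppose the error is at most $\epsilon$ for every key. After running the learner, choose a uniform unlabeled $v$ and sample $\widehat y_v$ from its predictive distribution. We can couple $\widehat y_v$ to equal $y_v$ with probability at least $1-\epsilon$. Also, $v$ is within total variation $o(1)$ of an independent uniform output vertex. So applying (i) to $\widehat y_v$ recovers $F_K(j)$ with probability at least $1-\epsilon-o(1)$. By (ii), this remains true in the simulation.

If the oracle is a random function, then with probability $1-o(1)$ the simulation has not queried $j$. The success probability is then at most $1/2+o(1)$. Pseudorandomness forces $\epsilon\ge1/2-o(1)$. ∎

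**Programs as Networks.** We use one graph for each literal of the key and one *fixed* graph, so $k=2\lambda+1$. True literals and the fixed graph have weight $1$. False literals have weight $\omega$. Rescaling, which only rescales $y$, puts the weights in $[1,1/\omega]$ and makes all edge weights at least $1$.

Each arc of a program becomes a unit edge in the graph of its literal. Let $Y$ be the Gaussian field on the resulting network. Every nonterminal node has exactly one true outgoing arc, and our networks will be trees when $\omega=0$. On a tree, the edge differences are independent, with variances equal to the resistances.

By the Gaussian KL formula, the divergence from the law of $Y$ at $0$ to its law at $\omega$ is at most $\omega/2$ times the sum of the tree resistances across the false arcs. Choosing $\omega=n^{-C}$ for a large constant $C$, we may therefore replace $Y$ by the tree field, at a cost of $o(1)$ in total variation.

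**Nodes as Clouds.** We replace each node $x$ by a set $V_x$ of vertices, its *cloud*. Let $\bar y_x$ and $\mathrm{var}_x$ be the empirical mean and variance of $y$ on $V_x$. An edge $xx'$ of weight $w$ becomes a complete bipartite graph of total weight $w$, whose quadratic form is
$$w\big[(\bar y_x-\bar y_{x'})^2+\mathrm{var}_x+\mathrm{var}_{x'}\big].$$
Note that $\mathrm{var}_x$ is itself the Laplacian form of a clique. For each arc $xx'$, add $\mathrm{var}_x+\mathrm{var}_{x'}$ to the graph of the *opposite* literal. For each output cloud, add $|V_x|\,\mathrm{var}_x$ to the fixed graph.

The coefficient of each $\mathrm{var}_x$ in the total form is now independent of the key. The cloud means are distributed as $Y$. The deviations from these means are independent of $Y$ and across clouds. In cloud $x$, they are distributed as independent $N(0,s_x^2)$ variables minus their average, where $s_x$ does not depend on the key. For output clouds, $s_x\le1$.

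### 5.1 Chosen Labels

**Theorem 5.3.** *Under Assumption 5.1, there is a constant $C$ with the following property. For every $\eta>0$ there are instances with $n\to\infty$, $k\le n^\eta$, $\kappa,W\le n^C$ and $|S_0|=1$, on which every polynomial-time active learner using at most $\sqrt n/k^C$ labels has error at least $1/2-o(1)$ for some $\alpha^*$.*

*Proof.* Let $N=\lambda^a$ for a large integer constant $a$. Take the programs for $j=1,\dots,N$. Identify their rejecting terminals with $0$ and their accepting terminals with a single vertex $t$. Join $t$ to $0$ in the fixed graph by a resistance $M^2=\lambda^2g$, and let $S_0=\{t\}$.

The start node $o_j$ becomes an output cloud of size $\lambda gN$. Every other nonterminal node becomes an *inner* cloud of size $N$. Thus $n=\Theta(\lambda gN^2)$. Each such node has degree at most $2g$, so inner clouds have $s_x^2\ge N/(4g)$.

In the tree field,
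$$Y_t\sim N(0,M^2),\qquad Y_{o_j}=F_K(j)\,Y_t+\sqrt h\,\zeta_j, \tag{10}$$
with independent standard Gaussians $\zeta_j$. Since $M\gg\sqrt h$, rounding $y_v/y_t$ verifies condition (i) of Lemma 5.2.

The simulator generates $t$ and the queried output clouds using (10). It generates the inner clouds with their means set to zero. Condition on $Y$, and suppose $i\le N/2$ vertices of an inner cloud $x$ have been seen, with label sum $\Sigma$. The next label in that cloud has law
$$N\Big(\frac{NY_x-\Sigma}{N-i},\ s_x^2\Big(1-\frac1{N-i}\Big)\Big).$$
Setting $Y_x=0$ shifts the mean by at most $2|Y_x|$. This costs at most $4Y_x^2/s_x^2\le16gY_x^2/N$ in KL divergence. We also have
$$\mathbf E\max_xY_x^2=O(M^2+g\log n)=O(M^2).$$
By the chain rule, $Q$ adaptive queries incur divergence $O(QgM^2/N)$.

Condition (ii) therefore holds for $Q=N/(\lambda gM^2)$. This is $o(N)$, and it is at least $\sqrt n/k^C$ for a constant $C$ independent of $a$. Taking $a$ large ensures $k\le n^\eta$, and Lemma 5.2 applies. ∎

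These instances are essentially binary classification problems, since almost every label is close to $0$ or to $y_t$. Knowing the weights, one classifies almost all vertices correctly from the single seed. The proof uses only the ability to sample the learner's prediction. Hence no efficient classifier with this many queries beats random guessing by a constant.

### 5.2 Random Labels

The next theorem shows that the dependence on $\Lambda$ in Theorem 4.5(b) is necessary in a polynomial range. Here the hard part of the prediction is its variance.

**Theorem 5.4.** *Under Assumption 5.1, there is a constant $C$ with the following property. For every $\eta>0$ and $\beta\in[0,1/5]$ there are instances with $n\to\infty$, $k\le n^\eta$, $\kappa,W\le n^C$ and resistance bound $k^Cn^\beta$, on which every polynomial-time passive learner using at most $n^{(1+\beta)/2}/k^C$ labels has error at least $1/2-o(1)$ for some $\alpha^*$.*

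*Proof.* Choose a large constant $C'$ and then a much larger constant $a$. Put
$$\nu=\lambda^a,\quad r=\lceil\nu^\beta\rceil,\quad N=\lceil\sqrt{r\nu}/\lambda^{C'}\rceil,\quad D=\lceil\nu/N\rceil,\quad R=\lambda g .$$

For each $j\le N$, build a chain with nodes $z_1,\dots,z_{r+1}$. Block $i\le r$ is a copy of program $j$ with start node $z_i$. Its rejecting and accepting terminals are joined to $z_{i+1}$ by fixed resistances $1$ and $R$, respectively. Block $r+1$ is the node $z_{r+1}$. Fixed resistances $r$ join $z_{r+1}$ to $0$, and $z_1$ to an output node $o_j$.

Only $o_j$ is enlarged, to a cloud of size $D$. Then $n=(1+o(1))\nu$. Take $S_0=\emptyset$. Weighted degrees are $O(g)$ and variances are $O(rR)$, which gives the resistance bound. In the tree field,
$$\operatorname{Var}Y_{o_j}=r\big(2+h+R^{F_K(j)}\big).$$
So testing whether $y_v^2>\sqrt\lambda\,gr$ verifies condition (i).

We simulate the first $\lfloor N/\lambda\rfloor$ random labels. For a sampled node in block $i$, the simulator returns $Y_{z_i}$. The joint law of $Y_{o_j},Y_{z_1},\dots,Y_{z_{r+1}}$ depends on the key only through $F_K(j)$.

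Suppose a chain has $q\ge1$ sampled nodes, in distinct blocks $i_1<\dots<i_q$. Consider the differences of $Y$ along the sequence consisting of $o_j$, these nodes, and $0$. In the simulation they are independent, with variances at least
$$d_0=r,\qquad d_p=i_{p+1}-i_p\ \ (0<p<q),\qquad d_q=r .$$
In the tree field, the covariance of two differences is, up to sign, the resistance shared by their paths. The two covariance matrices therefore differ by $O(R)$ on the three central diagonals and agree elsewhere.

For centered Gaussians, the total variation distance is $O(\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_F)$ [20]. Its square is thus $O(R^2\sum d_p^{-2})$, where the sum runs over all chains with a sampled node.

Each node is sampled with probability at most $1/D$, and each pair with probability at most $1/D^2$. Hence the expectation of $\sum d_p^{-2}$, and the probability that some block is sampled twice, are both
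$$O\Big(g^2\Big(\frac N{Dr}+\frac{Nr}{D^2}\Big)\Big)=O\Big(g^2\big(\lambda^{-2C'}+r^{5/2}\nu^{-1/2}\lambda^{-3C'}\big)\Big).$$
Since $\beta\le1/5$, this is $o(R^{-2})$ for large $C'$. Condition (ii) follows, and Lemma 5.2 applies. ∎

Finally, when $\Lambda$ and $\kappa$ are both large, nearly linearly many random labels can be needed. This last result relies on the requirement that the learner output weights in $(0,2\kappa]^k$.

**Theorem 5.5.** *Let $\eta>0$. Unless NP = RP, no polynomial-time passive learner using at most $n/k^3$ labels has error at most $1/4$ on all instances with $k\le n^\eta$, $\kappa\le n^8$ and $W=1$.*

*Proof.* Take a satisfiable 3-CNF formula, padded to have $\lambda$ variables and at most $\lambda$ clauses. Use one graph per literal, so $k=2\lambda$. For each clause, join a hub $x$ to $0$ by a path of three unit edges, one in the graph of each of its literals.

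Attach $\lambda^a$ arms to $x$, for a large constant $a$. Each arm is a path of $\lambda^2$ steps, and step $j$ is a unit edge in both graphs of variable $j\bmod\lambda$. Let $S_0$ consist of the first vertex of one arm.

Fix a satisfying assignment. Give its true literals weight $\omega=n^{-8}$ and its false literals weight $1$. In these units the learner's weights are at most $2$.

The arms are independent Gaussian walks started at $y_x$, with step variance $1/(1+\omega)$. The variance of $y_x$ is at least $1/(\lambda\omega)$. It is determined by the numbers of clauses with one, two and three true literals, and we try all possibilities for these numbers. With probability $1-o(1)$:

- no vertex of a clause path, including $x$, is sampled, so the learner's view can be simulated;
- all but an $o(1)$ fraction of the arms are unlabeled;
- $|y_x|\ge n^3$, and $\mu_{\alpha^*}(x)$ and all arm labels are within $n$ of $y_x$.

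By Markov's inequality, with probability at least $1/2-o(1)$ there is also a vertex $v$, at depth at least $\lambda$ on an unlabeled arm, whose prediction is within total variation $2/3$ of the truth. Its true posterior variance is $O(\lambda^2)$. Both laws are Gaussian, so $\sigma^2_{\widehat\alpha}(v)=O(\lambda^2)$ and the means differ by $O(\lambda)$. Harmonic extensions are constant on an unlabeled arm, so
$$|\mu_{\widehat\alpha}(x)-y_x|=O(n). \tag{11}$$

The variance $\sigma^2_{\widehat\alpha}(v)$ is at least the resistance of the first $\lambda$ steps. Hence every variable has a literal of weight $\Omega(\lambda^{-2})$. Declare the heavier literal of each variable false.

If some clause were unsatisfied, its path would have conductance $\Omega(\lambda^{-2})$. The arms have total conductance at most $4n$ at $x$. Since $\mu_{\widehat\alpha}(x)$ is a conductance-weighted average of $0$ and arm labels,
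$$|\mu_{\widehat\alpha}(x)|\le\big(1-\Omega(1/(n\lambda^2))\big)(|y_x|+n).$$
As $|y_x|\ge n^3$, this contradicts (11). So we find a satisfying assignment in polynomial time with constant probability. ∎
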